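# Limits of Risk-Sensitive Learning with Multiple Demand Response Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a utility that buys demand reductions from $d$ classes of customers, posts one price per class, and seeks to maximize a quantile of its daily revenue. Each class has an affine demand curve whose slope and intercept are drawn daily from an unknown distribution. For one price and a constant slope, Khezeli and Bitar obtained regret $O(\sqrt T\log T)$ over $T$ days, and $O(\log^2T)$ when the wholesale price keeps moving. We determine how far these guarantees extend. For every sequence of wholesale prices, the minimax regret is $T^{d/(d+1)}$ up to logarithmic factors, however narrow the range in which the slopes fluctuate. Square-root regret is therefore impossible with two or more prices, although it remains attainable for expected revenue. With one price, the regret is at least of order $\sqrt{T\log T}$ on every sequence, and $O(\sqrt T\log T)$ is still attainable when the wholesale price is constant.

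## I. Introduction

A utility that pays for demand response (DR) has to learn how its customers react while it is paying them. Khezeli and Bitar [1] posed this problem for a utility that values each day by the revenue it can count on with probability $1-\alpha$, a value-at-risk criterion. Their policy has regret $O(\sqrt T\log T)$, close to the familiar risk-neutral rate. Persistent variation in the wholesale price improves the bound to $O(\log^2T)$.

In their model all customers face one price, and shocks move only the intercept of the demand curve. The risk-sensitive revenue is then a concave quadratic, and learning the risk amounts to learning one number. In practice, weather also changes how strongly customers respond to a price, and tariffs often distinguish several classes of customers. We ask which guarantees survive these two changes.

*Contribution and Related Work:* We keep demand affine, let its slopes be random, and allow $d$ prices. We prove that the minimax regret is $T^{d/(d+1)}$, up to logarithmic factors, on each individual sequence of wholesale prices. Thus the square-root guarantee of [1] extends to random slopes exactly when there is a single price. The polylogarithmic guarantee does not extend on any sequence. These lower bounds concern random slopes, and we make no claim about the optimal rate with a constant slope.

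For risk-neutral parametric pricing, the known lower bounds have order $\sqrt T$ [2], [3], and covariates can supply free exploration [4]. Random coefficients do not make expected revenue harder to learn, since linear bandit methods give $\tilde O(\sqrt T)$ regret for each fixed $d$ [5], [6]. At a constant wholesale price, the same holds for conditional value at risk, by the convex bandit result of Cardoso and Xu [7]. Dey et al. [8] obtain risk-neutral rates for prospect-theoretic criteria when the noise law is known, and add a complexity term when it is learned. Torossian et al. [9] optimize quantiles of a black box. In our model the quantile is Lipschitz in the prices, so at a constant wholesale price, discretization as in [10] gives $\tilde O(T^{(d+1)/(d+2)})$. To our knowledge, neither the improved exponent nor a lower bound beyond $\sqrt T$ was known for this model.

We borrow several ideas. Regression with random coefficients is a tomography problem [11], [12], which suggests the ridge-shaped perturbations in our lower bound. Its final testing step follows [13]. The upper bounds telescope smoothed indicator functions, in the spirit of multilevel Monte Carlo [14]. They combine this with optimistic ridge regression [5], variance-sensitive confidence sets [15], and elimination by optimal design [16], [17].

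*Organization:* Section II states the model. Section III develops a multiscale representation of the revenue distribution, and Section IV builds two policies on it. Section V states the regret bounds, and Section VI concludes. The proofs are in the Appendix.

## II. Model

### A. Responsive Demand Model

On day $t$ the utility posts $p_t\in\mathcal P:=[0,1]^d$, and class $i$ reduces its demand by
$$D_{it}=a_{it}p_{it}+b_{it}.$$
The vectors $(a_{it},b_{it})_{i\le d}$ are independent across days and have a common unknown law $\nu$. The classes may be dependent. We assume $a_{it}\in[\underline a,\overline a]$ and $|b_{it}|\le B$, where $0<\underline a<\overline a$. Demand is measured in units for which $\underline a<1<\overline a$.

### B. Utility Model and Pricing Policies

The *margin* $c_t$ is the wholesale price less the retail price. It is known before $p_t$ is chosen, and lies in $\mathcal C:=[\underline c,\overline c]$ with $1<\underline c<\overline c$. The revenue at margin $c$ and prices $p$ is
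$$Y(c,p):=\sum_{i=1}^d(c-p_i)(a_ip_i+b_i).$$
Let $F(c,p,y):=\mathbb P\{Y(c,p)\le y\}$. The *risk-sensitive revenue* at level $\alpha\in(0,1)$ is
$$r(c,p):=\sup\{y:\mathbb P\{Y(c,p)\ge y\}\ge1-\alpha\}.$$

**Assumption 1.** For all $(c,p)\in\mathcal C\times\mathcal P$, the function $F(c,p,\cdot)$ is $L$-Lipschitz, and for all $y$,
$$|F(c,p,y)-\alpha|\ge L^{-1}\min\{|y-r(c,p)|,1\}.$$

A *feasible policy* chooses $p_t$, possibly at random, from the margins and the past prices and responses of all $d$ classes. It knows $T$ and the constants above.

**Remark 1** (On the Relation to [1]). The demand model of [1] is the case $d=1$ with a deterministic slope. That paper requires the distribution function to be bi-Lipschitz on its whole support, which implies Assumption 1 for a suitable $L$. The revenue distributions in our lower bound satisfy this stronger requirement. Our prices are capped below the margin, whereas the oracle in [1] ranges over $[0,c_t]$.

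### C. Performance Metric

For a sequence $\mathbf c\in\mathcal C^T$, the regret of a policy $\pi$ and the minimax regret are
$$\Delta^\pi_\nu(\mathbf c):=\mathbb E\sum_{t=1}^T\Big(\max_{p\in\mathcal P}r(c_t,p)-r(c_t,p_t)\Big),\qquad \Delta^*(\mathbf c):=\inf_\pi\sup_\nu\Delta^\pi_\nu(\mathbf c).$$
The supremum is over all laws satisfying the assumptions above. The infimum allows policies that know $\mathbf c$ in advance, although ours do not use future margins.

Throughout, $C$ and $\kappa$ are positive constants that may change between occurrences. They depend only on $d,\alpha,\underline a,\overline a,B,L$ and $\mathcal C$, and $T$ is large in terms of these. We let $\overline y$ be a known bound on $|Y|$.

## III. Demand Model Learning

With random slopes, $r(c,\cdot)$ need not be concave or differentiable. We therefore learn $F$, one scale at a time.

Fix a distribution function $\Phi$ whose density is a Schwartz function with Fourier transform supported in $[-1,1]$. Let $w_j:=2^{-j}$, and define
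$$\psi_0:=\Phi,\qquad \psi_j(x):=\Phi(x/w_j)-\Phi(x/w_{j-1})\quad(j\ge1),$$
$$f_j(c,p,y):=\mathbb E\,\psi_j\big(y-Y(c,p)\big).$$

At level $j$, partition $\mathcal P$ into cubic *cells* of side $w_j/n_0$, where $n_0$ is a large constant integer. For $p$ in the cell with center $o$, put $z:=n_0(p-o)/w_j\in[-\frac12,\frac12]^d$. Let $\phi_j(p)$ be $2^{-d}$ times the vector of monomials in $z$ of degree less than $\lceil\log_2T\rceil$ in each variable. It has dimension $M:=\lceil\log_2T\rceil^d$ and norm at most $1$.

**Lemma 1** (Multiscale Representation). The following hold for $c\in\mathcal C$, $p\in\mathcal P$ and $|y|\le\overline y$.

(a) $|F-\sum_{j\le J}f_j|\le Cw_J$ for every $J\ge0$.

(b) $\mathbb E\big(\sum_{j\le J}\lambda_j\psi_j(y-Y(c,p))\big)^2\le C\sum_{j\le J}\lambda_j^2w_j$ for all real $\lambda_j$.

(c) For each level-$j$ cell there is a vector $\beta$ with $\|\beta\|\le Cw_j$ such that $|f_j(c,\cdot,y)-\langle\beta,\phi_j(\cdot)\rangle|\le Cw_j/T$ on the cell.

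(d) If $d=1$, then on $[0,1]$ the function $f_j(c,\cdot,y)$ is within $T^{-2}$ of a polynomial of degree at most $M_j:=\lceil C(2^j+\log T)\rceil$.

**Remark 2** (The Role of a Single Price). Level $j$ has about $w_j^{-d}$ parameters, observed in noise of variance about $w_j$. The product $w_j^{1-d}$ stays bounded at fine scales only when $d=1$.

## IV. Design of Pricing Policies

Both policies use a product grid of mesh $1/T$ on $\mathcal P\times[-\overline y,\overline y]$, endpoints included.

### A. Multiscale Optimistic Policy

Let $\Lambda:=M\log T$, and let $J$ be the least integer with $w_J\le T^{-1/(d+1)}\log^2T$. For any $c$, the utility can compute the revenue $Y_s(c):=\sum_i(c-p_{is})D_{is}$ that day $s$ would have produced at margin $c$. On day $t$, define
$$V_{jt}(p):=\frac{\Lambda}{w_j}I+\sum_s\phi_j(p_s)\phi_j(p_s)^\top,$$
$$\widehat f_{jt}(c,p,y):=\phi_j(p)^\top V_{jt}(p)^{-1}\sum_s\phi_j(p_s)\,\psi_j\big(y-Y_s(c)\big).$$
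Both sums run over the days $s<t$ on which $p_s$ lay in the level-$j$ cell of $p$. For a large constant $C_1$, put
$$\operatorname{rad}_t(p):=C_1\Big(w_J+\sum_{j\le J}\sqrt{\Lambda w_j}\,\|\phi_j(p)\|_{V_{jt}(p)^{-1}}\Big).$$
The policy selects a grid point $(p_t,y_t)$ with the largest $y$ subject to
$$\sum_{j\le J}\widehat f_{jt}(c_t,p,y)-\operatorname{rad}_t(p)\le\alpha,\tag{1}$$
and posts $p_t$. If no grid point satisfies (1), it posts any price.

### B. Multiscale Elimination Policy

This policy is for $d=1$ and a constant margin. It runs in phases $J=1,2,\dots$ of lengths $N_J:=\lceil4^J\log^2T\rceil$. Initially every grid price is active.

In phase $J$, let $\varphi_j$ be a basis of the polynomials of degree at most $M_j$, restricted to the active set. Choose a distribution $\mu$ on the active set that maximizes
$$\sum_{j\le J}w_j\log\det\Sigma_j,\qquad \Sigma_j:=\int\varphi_j\varphi_j^\top d\mu,\tag{2}$$
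and put $G_j(p,p'):=\varphi_j(p)^\top\Sigma_j^{-1}\varphi_j(p')$. Draw the prices of the phase independently from $\mu$. Let $\widehat F(p,y)$ be the average over the phase of
$$\Upsilon_s:=\sum_{j\le J}G_j(p,p_s)\,\psi_j\big(y-Y_s(c)\big).$$
Let $\widehat r(p)$ be a grid value of $y$ that minimizes $|\widehat F(p,y)-\alpha|$. Discard each active price whose $\widehat r$ is more than $C_2w_J$ below the largest, where $C_2$ is a large constant.

## V. Bounds on Regret

Our main result applies to every policy and every sequence of margins.

**Theorem 1** (Lower Bound). Let $B$ and $L$ be sufficiently large in terms of $d,\alpha,\underline a,\overline a$ and $\mathcal C$. For all large $T$ and every $\mathbf c\in\mathcal C^T$,
$$\Delta^*(\mathbf c)\ge\begin{cases}\kappa\sqrt{T\log T},& d=1,\\[2pt] \kappa\,T^{d/(d+1)}/\log T,& d\ge2.\end{cases}$$
If $d\ge2$ and $\mathbf c$ is constant, then $\Delta^*(\mathbf c)\ge\kappa\,T^{d/(d+1)}$.

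The exponent arises as follows. The event $\{Y(c,z)\le y\}$ is a half-space in the space of demand coefficients. Moving mass across its boundary, within a slab of thickness $w$, raises the quantile at the price vector $z$ by about $w$. The change averages out of the observations unless the posted prices are within about $w$ of $z$. Even there, detecting it takes about $1/w$ days. Searching $w^{-d}$ candidates therefore takes $w^{-(d+1)}$ days.

For this argument to apply, the candidates must be tied before the change, even though every realization of revenue is strongly concave in the prices. We construct laws under which the risk-sensitive revenue is exactly constant, and maximal, on an open set of prices.

**Theorem 2** (Matching Upper Bound). For every $\mathbf c\in\mathcal C^T$ and every $\nu$ as in Section II, the multiscale optimistic policy satisfies
$$\Delta^\pi_\nu(\mathbf c)\le\begin{cases}C\sqrt T\log^3T,& d=1,\\[2pt] C\,T^{d/(d+1)}\log^2T,& d\ge2.\end{cases}$$

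For one price and a constant margin, random slopes leave the rate of [1] intact.

**Theorem 3** (Single Price). If $d=1$ and $\mathbf c$ is constant, the multiscale elimination policy satisfies $\Delta^\pi_\nu(\mathbf c)\le C\sqrt T\log T$.

By Theorem 1, this bound can be improved by a factor of order at most $\sqrt{\log T}$.

### A. The Effect of Wholesale Price Variation

With a constant slope, a response at any price is informative about the entire quantile curve. This is why variation in the margin yields $O(\log^2T)$ regret in [1]. With random slopes, the fine structure of the curve is visible only locally. Variation then spreads the observations over more prices, but it also makes more of the curve relevant. Theorems 1 and 2 show that the minimax regrets of any two sequences differ by at most a factor $C\log^3T$.

## VI. Conclusion

With affine demand and random slopes, learning $d$ prices under a value-at-risk criterion has minimax regret exponent $d/(d+1)$, whatever the wholesale prices do. The single price of [1] is the only case in which this matches the square-root rate available for expected revenue. The exact logarithmic factors remain open. So does the case of independent classes, since our hard instances use dependence between them.

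## Appendix A. Proof of Lemma 1

The function $\Phi(x)-\Phi(x/2)$ is Schwartz, with Fourier transform supported in $[-1,1]$. By the Paley–Wiener theorem, each $\psi_j$ is entire, and on any fixed bounded subset of $\mathbb C$,
$$|\psi_j(\zeta)|\le Ce^{|\operatorname{Im}\zeta|/w_j}(1+|\zeta|/w_j)^{-2}.\tag{3}$$
For $j=0$ this says only that $\Phi$ is locally bounded. Since $Y=Y(c,p)$ has density at most $L$,
$$\mathbb E(1+|y-Y|/w)^{-2}\le2Lw.\tag{4}$$

(a) The sum telescopes to $\mathbb E\,\Phi((y-Y)/w_J)$. Apply (4) and the bound $|\Phi(x)-\mathbf 1\{x\ge0\}|\le C(1+|x|)^{-2}$.

(b) On the real line $|\psi_j|\le1$. Hence (3) and (4) give
$$\mathbb E|\psi_i(y-Y)\psi_j(y-Y)|\le C\min\{w_i,w_j\}=C\sqrt{w_iw_j}\,2^{-|i-j|/2}.$$
The symmetric matrix $(2^{-|i-j|/2})$ has bounded row sums, which proves the claim.

(c) The revenue is a quadratic polynomial in $p$ with bounded coefficients. For large $n_0$, we therefore have $|Y(c,o+w_jz/n_0)-Y(c,o)|\le w_j$ for every $z$ in the closed complex unit polydisc. By (3) and (4), $f_j$ is holomorphic in $z$ and bounded by $Cw_j$ there. By Parseval's identity, its Taylor coefficients have $\ell_2$ norm at most $Cw_j$. When all $|z_i|\le\frac12$, the monomials omitted from $\phi_j$ have $\ell_2$ norm at most $C/T$. The Cauchy–Schwarz inequality gives the claim.

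(d) By (3), $|f_j|\le Ce^{C2^j}$ on the complex disc $|p|\le2$. Its Taylor polynomial of degree $n$ thus has error at most $Ce^{C2^j}2^{-n}$ on $[0,1]$. ∎

## Appendix B. Proof of Theorem 1

*Coordinates.* Fix $c^\circ\in\mathcal C$, and $\rho\in(0,1)$ with $[1-\rho,1+\rho]\subset[\underline a,\overline a]$. Put $p_i^\circ:=1/(4i)$, $m_i:=c^\circ-p_i^\circ$ and $x:=p-p^\circ$. We parametrize the demand curves by $U\in\mathbb R$ and
$$\xi=(\eta_1,\dots,\eta_d,\zeta_2,\dots,\zeta_d)\in\Xi:=[-\rho,\rho]^{2d-1},$$
through
$$a_ip_i+b_i=m_i+(1+\eta_i)x_i+\zeta_i,\qquad \zeta_1:=U-\sum_{i\ge2}\frac{m_i}{m_1}\zeta_i.$$
Let $\omega_i:=(c-p_i)/(c-p_1)$, which lies in $[\kappa,C]$. Substitution gives
$$\frac{Y(c,p)-y}{c-p_1}=U-X_v(\xi),\qquad X_v(\xi):=v_0+\langle v',\xi\rangle,\tag{5}$$
where $v=v(c,p,y)=(v_0,v')$ is given by
$$v_0:=\frac{y-\sum_i(c-p_i)(m_i+x_i)}{c-p_1},\qquad v':=-\Big((\omega_ix_i)_{i\ge1},\ (\omega_i-m_i/m_1)_{i\ge2}\Big).$$
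Every threshold used below satisfies $|y|\le4d\,\overline c^{\,2}$. Choose $A$ so that $|X_v(\xi)|\le A-2$ for all such $y$ and all $c,p,\xi$.

*Base laws.* Let $\sigma$ be a mean-zero probability measure on $\Xi$ that dominates one third of the uniform law. Let $K(\xi,u)$ be $\frac12$-Lipschitz in $u$, with $K(\xi,0)=0$. With $\lambda:=\min\{\alpha,1-\alpha\}/(4A)$, define the *base law*
$$\nu_0(du,d\xi):=\lambda\mathbf 1_{[-A_-,A_+]}(u)\,du\,\delta_0(d\xi)+\lambda\mathbf 1_{[-A,A]}(u)\big(1+\partial_uK(\xi,u)\big)\,du\,\sigma(d\xi).$$
Here $A_\pm$ are fixed by requiring $\nu_0\{U\le0\}=\alpha$ and $\nu_0\{U>0\}=1-\alpha$. The second term has mass at most $\frac32\lambda A$ on each side of zero, so $2A\le A_\pm\le1/\lambda$. Writing $F_0$ and $r_0$ for $F$ and $r$ under $\nu_0$, we obtain from (5)
$$F_0(c,p,y)=\alpha+\lambda\Big(2v_0+\int K\big(\xi,X_v(\xi)\big)\,\sigma(d\xi)\Big).\tag{6}$$

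On $[-A,A]\times\Xi$, the absolutely continuous part of $\nu_0$ has density at least $2h_0$, where $h_0:=\lambda/(12\operatorname{vol}\Xi)$. Call a signed density $h$ *admissible* if it is supported in $[1-A,A-1]\times\frac34\Xi$, integrates to zero, and satisfies $|h|\le h_0$.

For admissible $h$, the measure $\nu_0+h$ is a probability law. Under it, $U-\langle v',\xi\rangle$ is supported on $[-A_-,A_+]$, because $|\langle v',\xi\rangle|\le A$. Its density there is at least $\lambda$, from the first term of $\nu_0$, and at most $4\lambda$. By (5), every revenue distribution is bi-Lipschitz on its support. Hence $\nu_0+h$ satisfies the assumptions of Section II for constants $B$ and $L\ge1$ that do not depend on $\sigma$, $K$ or $h$. We fix these constants, since enlarging them only increases $\Delta^*$.

*Ridges.* Let $\Psi$ be the $(d+1)$th derivative of a smooth function supported in $[-1,1]$, with $\Psi(0)=1$. Let $\chi$ be a smooth probability density supported in a ball around $(\rho/2,0,\dots,0)$. Take the ball so small that it lies in $\frac34\Xi$ and satisfies
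$$\eta_1+\sum_{i\ge2}m_i\zeta_i/m_1^2\ge\rho/3.\tag{7}$$

For a small constant $s>0$, fixed at the end, choose a set of scales $W$ and a height $\epsilon$ as follows.

- If $d=1$, let $W$ consist of the powers of $\frac12$ in $[T^{-2/5},T^{-1/3}]$, and let $\epsilon:=s/\sqrt{T\log T}$.
- If $d\ge2$, let $W:=\{w\}$ with $w:=T^{-1/(d+1)}$, and let $\epsilon:=sw/\log T$. For constant $\mathbf c$, take $\epsilon:=sw$ instead.

Let $\underline w:=\min W$, $\overline w:=\max W$ and $\Gamma:=\epsilon|W|$. In each case it suffices to prove $\Delta^*(\mathbf c)\ge\kappa\Gamma T$.

The *ridge* at $v^*=v(c^*,z,y^*)$ is
$$h_{v^*}(u,\xi):=-\epsilon\,\chi(\xi)\sum_{w\in W}\frac1w\,\Psi'\Big(\frac{u-X_{v^*}(\xi)}{w}\Big).$$
It integrates to zero and has the support required for admissibility. Adding it to a law lowers $F(c,p,y)$ by $e(v(c,p,y)-v^*)$, where
$$e(v):=\epsilon\sum_{w\in W}\int\chi(\xi)\,\Psi\big(X_v(\xi)/w\big)\,d\xi.$$

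**Lemma 2** (Ridges Act Locally). We have
$$|e(v)-\Gamma|\le C\Gamma|v|/\underline w,\qquad |e(v)|\le C\Gamma(1+|v'|/\overline w)^{-2}.\tag{8}$$
There is also a function $k\ge0$ on $\mathbb R^d$, with $\int k\le Cs^2/T$, that has the following property. If $h$ and $h+h_{v^*}$ are admissible, the Kullback–Leibler divergence between the corresponding laws of $(D_1,\dots,D_d)$ at prices $p$ is at most $k(p-z)$.

We place one ridge for each of several groups of days. A *layout* consists of a base law, disjoint sets of days $\mathcal T_g$, margins $c^g\in\mathcal C$, and cubes $Z_g\subset\mathcal P$. A *configuration* $\mathbf z$ assigns to each $g$ either a point $z_g\in Z_g$ or the symbol $\varnothing$. Let $h_g$ be the ridge at $v^g:=v(c^g,z_g,r_0(c^g,z_g))$, or zero if $z_g=\varnothing$. Put $\nu_{\mathbf z}:=\nu_0+\sum_gh_g$, and call $\mathbf z$ admissible if $\sum_g h_g$ is.

**Lemma 3** (Layout). There is $\tau=\tau(c^\circ)>0$ with the following property. Suppose that $N\ge\kappa T$ days have $|c_t-c^\circ|\le\tau$. For small $s$ and then large $T$, there is a layout satisfying (i)–(iii). The constants do not depend on $s$, and all estimates are uniform in $\mathbf c$ and $g$.

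(i) $\sum_g|\mathcal T_g|\ge\kappa T$ and $\sum_g|\mathcal T_g|\mathbf 1_{Z_g}/\operatorname{vol}Z_g\le CT$. The ratio of $\overline w\log T$ to the side of $Z_g$ is $o(1)$.

(ii) Each $|h_g|$ is at most $h_0/2$. If the $z_g$ are independent and uniform on the $Z_g$, then $\sup\sum_g|h_g|\le h_0/2$ with probability $1-o(1)$.

(iii) Let $\mathbf z$ be admissible, $z_g\ne\varnothing$, $t\in\mathcal T_g$ and $y:=r_0(c_t,z_g)$. Under $\nu_{\mathbf z}$,
$$F(c_t,z_g,y)\le\alpha-\tfrac34\Gamma,\qquad F(c_t,p,y)\ge\alpha-\frac{\Gamma}{4L^2}\quad\text{whenever }|p-z_g|\ge\overline w\log T.$$

*Testing.* Finitely many of the intervals $(c^\circ-\tau,c^\circ+\tau)$ cover $\mathcal C$. One of them contains the margins of at least $\kappa T$ days, and we apply Lemma 3 to it. Since the cover is finite, the dependence of constants on $c^\circ$ is harmless.

By (iii) and Assumption 1, $r(c_t,z_g)\ge y+3\Gamma/(4L)$, while $r(c_t,p)\le y+\Gamma/(4L)$ whenever $|p-z_g|\ge\overline w\log T$. Let $S_g(z)$ be the fraction of days in $\mathcal T_g$ with $|p_t-z|<\overline w\log T$. If $\mathbf z$ is admissible and $z_g\neq\varnothing$, the regret on $\mathcal T_g$ is therefore at least
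$$\frac{\Gamma}{2L}|\mathcal T_g|\big(1-S_g(z_g)\big).\tag{9}$$

Fix a policy. Draw the $z_g$ independently, each equal to $\varnothing$ with probability $\frac12$ and otherwise uniform on $Z_g$. Let $\mathcal E$ be the event that $\mathbf z$ is admissible, and run the policy under $\nu_{\mathbf z}$ on that event. Let $\mathcal E_g$ be the event that $\sup\sum_{g'\ne g}|h_{g'}|\le h_0/2$. It is independent of $z_g$. By (ii), it implies $\mathcal E$ and has probability $1-o(1)$.

Let $k_g(p)$ be the average of $k(p-z)$ over $z\in Z_g$, and define
$$\mathcal I_g:=\mathbb E\Big[\mathbf 1_{\mathcal E_g}\sum_{t=1}^Tk_g(p_t)\,\Big|\,z_g=\varnothing\Big]\le2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^Tk_g(p_t)\Big].$$
By (i), $\sum_g|\mathcal T_g|k_g(p)\le CT\int k\le Cs^2$ for every $p$. Hence
$$\sum_g|\mathcal T_g|\,\mathcal I_g\le Cs^2T.\tag{10}$$

Fix the coordinates other than $z_g$, within $\mathcal E_g$. Let $P_\varnothing$ and $P_z$ be the laws of the history when $z_g=\varnothing$ and $z_g=z$. The chain rule and Lemma 2 give $\mathrm{KL}(P_\varnothing\|P_z)\le\mathbb E_\varnothing\sum_tk(p_t-z)$. By Pinsker's inequality and $\sqrt x\le\frac14+x$,
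$$\mathbb E_zS_g(z)\le\mathbb E_\varnothing S_g(z)+\frac14+\frac12\,\mathbb E_\varnothing\sum_tk(p_t-z).$$
By (i), the average of $S_g(z)$ over $z\in Z_g$ is $o(1)$ for every history. Averaging over $z$ and the other coordinates yields
$$\mathbb E\big[\mathbf 1_{\mathcal E_g}S_g(z_g)\mid z_g\ne\varnothing\big]\le\tfrac14+\tfrac12\mathcal I_g+o(1).$$
Combining this with (9) and (10),
$$\sup_\nu\Delta^\pi_\nu(\mathbf c)\ge\frac{\Gamma}{4L}\sum_g|\mathcal T_g|\Big(\frac34-\frac12\mathcal I_g-o(1)\Big)\ge\frac{\Gamma T}{4L}(\kappa-Cs^2).$$
Choosing $s$ small completes the proof. ∎

## Appendix C. Proof of Theorem 2

*Confidence bounds.* Fix a level $j$, a cell, and $(c,y)$. Sums over $s$ run over the days before $t$ with $p_s$ in the cell. Write $\phi_s:=\phi_j(p_s)$, let $V$ be the matrix $V_{jt}$ of the cell, and put
$$n_s:=\psi_j\big(y-Y_s(c)\big)-f_j(c,p_s,y),\qquad S:=\sum_s\phi_sn_s.$$
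The $n_s$ are martingale differences with $|n_s|\le2$. By Lemma 1(b), their conditional variances are at most $Cw_j$. Since $e^x\le1+x+x^2$ on $[-1,1]$, for each $u$ with $\|u\|\le\frac12$ the process
$$\exp\Big(\langle u,S\rangle-Cw_j\sum_s\langle u,\phi_s\rangle^2\Big)$$
is a supermartingale in $t$. Its exponent is $CT^2$-Lipschitz in $(c,y,u)$, because $w_j\ge1/T$.

Apply Markov's inequality to all days, levels and cells, and to all points of a $T^{-3}$-net of triples $(c,y,u)$. There are at most $e^{C\Lambda}$ combinations. Thus, with probability at least $1-1/T$,
$$\langle u,S\rangle\le Cw_j\|u\|_V^2+C\Lambda$$
holds for all days, levels, cells and triples. If $S\ne0$, take $u=\frac12\sqrt{\Lambda/w_j}\,V^{-1}S/\|S\|_{V^{-1}}$. It has norm at most $\frac12$ because $V\succeq(\Lambda/w_j)I$. We obtain $\|S\|_{V^{-1}}\le C\sqrt{\Lambda w_j}$.

Let $\beta$ be as in Lemma 1(c). The ridge estimate $\widehat\beta:=V^{-1}\sum_s\phi_s\psi_j(y-Y_s(c))$ differs from $\beta$ through noise, regularization and approximation error. Bounding these in turn,
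$$\|\widehat\beta-\beta\|_V\le\|S\|_{V^{-1}}+\sqrt{\Lambda/w_j}\,\|\beta\|+\sqrt T\cdot\frac{Cw_j}{T}\le C\sqrt{\Lambda w_j}.$$
By Lemma 1(a) and (c), for large $C_1$ we then have, for all $t,c,p,y$,
$$\Big|\sum_{j\le J}\widehat f_{jt}(c,p,y)-F(c,p,y)\Big|\le\operatorname{rad}_t(p).\tag{11}$$

*Regret.* The failure of (11) contributes $O(1)$ to the regret, so assume that it holds. Every realization of $Y(c,\cdot)$ is $C$-Lipschitz, and hence so is $r(c,\cdot)$. Every grid point with $y\le r(c_t,p)$ satisfies (1), so $y_t\ge\max_pr(c_t,p)-C/T$.

By (1) and (11), $F(c_t,p_t,y_t)\le\alpha+2\operatorname{rad}_t(p_t)$. Assumption 1 and the boundedness of revenue give $y_t\le r(c_t,p_t)+C\operatorname{rad}_t(p_t)$. The regret on day $t$ is thus at most $C\operatorname{rad}_t(p_t)$.

Since $\|\phi_t\|_{V^{-1}}\le1$, we have $\|\phi_t\|^2_{V^{-1}}\le2\log(1+\|\phi_t\|^2_{V^{-1}})$, which is twice the increment of $\log\det V$. The sum over the visits to one cell is therefore at most $2M\log(1+T)\le C\Lambda$. Level $j$ has $O(w_j^{-d})$ cells, so the Cauchy–Schwarz inequality gives
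$$\sum_t\operatorname{rad}_t(p_t)\le CTw_J+C\Lambda\sqrt T\sum_{j\le J}w_j^{(1-d)/2}.$$
Recall that $\Lambda\le C\log^{d+1}T$. For $d=1$, the last sum is $J+1\le C\log T$. For $d\ge2$, it is at most $Cw_J^{(1-d)/2}$, and both terms are $O(T^{d/(d+1)}\log^2T)$. ∎

## Appendix D. Proof of Theorem 3

Consider a completed phase $J$, so that $4^J\le T$, and condition on the earlier phases. At a maximizer of (2), every $\Sigma_j$ is invertible. The derivative of (2) toward the point mass at an active price $p$ is nonpositive. Hence
$$\sum_{j\le J}w_jG_j(p,p)\le\sum_{j\le J}w_j(M_j+1)\le C\log T.\tag{12}$$

We have $|G_j(p,p')|\le\frac12(G_j(p,p)+G_j(p',p'))$ and $\int G_j(p,\cdot)^2d\mu=G_j(p,p)$. With (12) and Lemma 1(b), these give
$$|\Upsilon_s|\le C2^J\log T,\qquad \mathbb E\Upsilon_s^2\le C\log T.$$
Integration against $G_j(p,\cdot)\,d\mu$ reproduces the value at $p$ of any polynomial of degree at most $M_j$. By Lemma 1(a) and (d),
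$$|\mathbb E\Upsilon_s-F(c,p,y)|\le Cw_J+T^{-2}\sum_{j\le J}\Big(1+\sqrt{G_j(p,p)}\Big)\le Cw_J.$$
Apply Bernstein's inequality, with a union bound over phases and active grid points. With probability at least $1-1/T$,
$$|\widehat F-F|\le Cw_J+\frac{C\log T}{\sqrt{N_J}}+\frac{C2^J\log^2T}{N_J}\le Cw_J.$$

On this event $|F(c,p,\widehat r(p))-\alpha|\le Cw_J+L/T$, so $|\widehat r(p)-r(c,p)|\le Cw_J$ by Assumption 1. For large $C_2$, the best grid price is never discarded, and every price active in phase $J$ has regret at most $Cw_J$. Phase $J$ thus costs at most $C2^J\log^2T$. The final phase has $N_{J-1}\le T$, and hence $2^J\le2\sqrt T/\log T$. Summing over the phases gives $C\sqrt T\log T$. ∎

## Appendix E. Proof of Lemma 2

The first bound in (8) holds because $\Psi$ is Lipschitz, $\Psi(0)=1$ and $\int\chi=1$. For the second, each integral in $e(v)$ is bounded, and two integrations by parts in the direction of $v'$ bound it by $C(w/|v'|)^2$.

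Fix $p$, and let $D$ be the vector of responses at $p$. The map $(U,\xi)\mapsto(D,\eta)$ is affine, preserves volume, and is bi-Lipschitz uniformly in $p$. By (5),
$$U-X_{v^*}(\xi)=\sum_i\omega_i^*\big(D_i+(1+\eta_i)(z_i-p_i)\big)-\frac{y^*}{c^*-z_1},\tag{13}$$
where $\omega_i^*$ is evaluated at $(c^*,z)$.

Let $\bar h_w(D)$ be the integral over $\eta$ of the scale-$w$ term of the ridge. For fixed $D$, the factor $\chi(\xi)$ is compactly supported in $\eta$ and has uniformly bounded derivatives. Integrate by parts $d+1$ times in the coordinate $\eta_i$ for which $|z_i-p_i|$ is largest. Together with the trivial bound, this gives
$$|\bar h_w(D)|\le C\epsilon w^{-1}(1+|p-z|/w)^{-d-1}.$$
By (13), $\bar h_w$ is supported in a bounded part of a slab of thickness $C(w+|p-z|)$. Therefore
$$\|\bar h_w\|_2\le k_w(p-z),\qquad k_w(x):=C\epsilon w^{-1/2}(1+|x|/w)^{-d-1/2}.$$

From any point in the support of the ridge, we may hold $D$ fixed and move $\eta$ through a ball of constant radius without leaving $[-A,A]\times\Xi$. Both laws dominate $h_0$ times Lebesgue measure on that box. Both laws of $D$ therefore dominate $\kappa$ times Lebesgue measure on the supports of the $\bar h_w$, and they differ by the density $\sum_w\bar h_w$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $k(p-z)$, where $k:=C(\sum_wk_w)^2$.

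For $w\le w'$,
$$\int k_wk_{w'}\le\|k_{w'}\|_\infty\|k_w\|_1\le C\epsilon^2w^{d-1}(w/w')^{1/2}.$$
Summing the geometric series in $w'$ gives $\int k\le C\epsilon^2\sum_{w\in W}w^{d-1}$. This is at most $Cs^2/T$ for each choice of $W$ and $\epsilon$. ∎

## Appendix F. Proof of Lemma 3 for $d\ge2$

*A polynomial identity.* Let $\ell(c):=\sum_i(m_i+(c-c^\circ)/2)^2$ and $\widehat v(c,p):=v(c,p,\ell(c))$. Completing the square gives
$$\widehat v_0(c,p)=\frac{1}{c-p_1}\sum_i\Big(x_i-\frac{c-c^\circ}{2}\Big)^2\ge0.\tag{14}$$
From $v'$ we can recover first the $\omega_i$, then $x_i=(\omega_ix_i)/\omega_i$, and finally
$$c=p_1+\frac{p_1-p_2}{\omega_2-1}.$$
These are rational functions of $v'$. Since $p_1^\circ\ne p_2^\circ$, they are regular at $v'=0$, where they return $(c^\circ,p^\circ)$.

Substituting them into (14) gives a ratio of polynomials $P_2(v')/P_1(v')$, with $P_1(0)=1$ and $P_2(v')=O(|v'|^2)$. Put $H(v):=P_1(v')v_0-P_2(v')$. Then $H(v)-v_0$ has no constant or linear terms. Moreover $H(\widehat v(c,p))=0$ near $(c^\circ,p^\circ)$. This expression is rational in $(c,p)$, so it vanishes on all of $\mathcal C\times\mathcal P$.

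*A base law with a flat maximum.* Let $\sigma$ be uniform on $\Xi$. The coefficients of $X_v(\xi)^n$, as a form in $v$, are nonzero multiples of distinct monomials in $\xi$. These monomials are linearly independent in $L^2(\sigma)$. Hence every form of degree $n$ in $v$ equals $\int\gamma_n(\xi)X_v(\xi)^n\,d\sigma$ for some polynomial $\gamma_n$. There is thus a finite sum $K^\circ(\xi,u)=\sum_{n\ge2}\gamma_n(\xi)u^n$ with
$$\int K^\circ\big(\xi,X_v(\xi)\big)\,d\sigma=2\big(H(v)-v_0\big).$$
For a small $u_0>0$, let $[u]$ be the projection of $u$ onto $[-u_0,u_0]$, and set
$$K(\xi,u):=K^\circ(\xi,[u])+\tfrac14\big(|u|-u_0^2\big)_+.$$
Its Lipschitz constant in $u$ is at most $Cu_0+\frac14\le\frac12$, so it defines a base law.

We evaluate (6) at $y=\ell(c)$, writing $X:=X_{\widehat v(c,p)}$. If $\sup_\Xi|X|\le u_0$, the expression in parentheses in (6) equals $\frac14\int(|X|-u_0^2)_+\,d\sigma$. This is nonnegative, and it vanishes if $\sup_\Xi|X|\le u_0^2$.

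If $\sup_\Xi|X|>u_0$, then $\int|X|\,d\sigma\ge\kappa u_0$, because all norms on affine functions are equivalent. By (14), the expression is then at least $-Cu_0^2+\frac14(\kappa u_0-u_0^2)$, which is positive for small $u_0$.

Since $\widehat v(c^\circ,p^\circ)=0$, we conclude that for small $\tau$,
$$F_0(c,p,\ell(c))\ge\alpha\ \text{ on }\mathcal C\times\mathcal P,\quad\text{with equality if }|c-c^\circ|\le\tau\text{ and }p\in Z,\tag{15}$$
where $Z:=p^\circ+[-\tau,\tau]^d\subset\mathcal P$. In the case of equality, $r_0(c,p)=\ell(c)$.

*Two estimates.* Shrink $\tau$ so that $z_1-z_2\ge\kappa$ on $Z$. For $c,c^*\in\mathcal C$, $p\in\mathcal P$ and $z\in Z$,
$$|\widehat v{}'(c,p)-\widehat v{}'(c^*,z)|\ge\kappa\big(|p-z|+|c-c^*|\big).\tag{16}$$
Indeed, the recovery of $p$ from $v'$ is Lipschitz because $\omega_i\ge\kappa$. Also, $|\omega_2(c,z)-\omega_2(c^*,z)|\ge\kappa|c-c^*|$, while $|\omega_2(c,p)-\omega_2(c,z)|\le C|p-z|$.

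At $(c^\circ,p^\circ)$, the derivative of $X_{\widehat v(c,z)}(\xi)$ in $z_1$ is the negative of the left side of (7). After shrinking $\tau$ once more,
$$\partial_{z_1}X_{\widehat v(c,z)}(\xi)\le-\rho/4\quad\text{for }|c-c^\circ|\le\tau,\ z\in Z,\ \xi\in\operatorname{supp}\chi.\tag{17}$$

*The groups.* Let $\vartheta>0$ and an integer $R\ge2$ be constants, chosen below. Split $[c^\circ-\tau,c^\circ+\tau]$ into consecutive bins of length $\vartheta w$. Keep the residue class of bins modulo $R$ that contains the most days. The days in each nonempty retained bin form a group $\mathcal T_g$. Let $c^g$ be any of their margins, and let $Z_g:=Z$. At least $N/R$ days are retained, and (i) follows.

For (iii), note that $y=\ell(c_t)$ and $v^g=\widehat v(c^g,z_g)$. By (8) and (16), the ridges of the other groups change $F(c_t,p,y)$ by at most
$$C\Gamma\sum_{n\ge1}\big(n(R-1)\vartheta\big)^{-2}.$$
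The ridge of group $g$ lowers it by at least $(1-C\vartheta)\Gamma$ at $p=z_g$. It changes it by at most $C\Gamma/\log^2T$ when $|p-z_g|\ge w\log T$. Choosing $\vartheta$ small and then $R$ large, we obtain (iii) from (15).

For (ii), note that $|h_g|\le C\epsilon/w$. If $\mathbf c$ is constant there is one group, and it suffices to take $s$ small. Otherwise, fix $(u,\xi)$ with $\xi\in\operatorname{supp}\chi$. By (17), the independent events $|u-X_{v^g}(\xi)|\le2w$ each have probability at most $Cw$. There are at most $C/w$ groups, so $n$ or more of these events occur with probability at most $C^n/n!$.

Take $n=\lceil\log T\rceil$, for which this is smaller than every fixed power of $1/T$. Apply a union bound over a $\kappa w$-net of $[-A,A]\times\operatorname{supp}\chi$, which has $O(T^2)$ points. With probability $1-o(1)$, no point lies in the supports of more than $\log T$ ridges. Then $\sum_g|h_g|\le Cs\le h_0/2$. ∎

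## Appendix G. Proof of Lemma 3 for $d=1$

Write $m:=m_1$. Here $\xi=\eta$, $v'=-x$ and $v_0=y/(c-p)-m-x$.

*Prescribing the quantile curve.* Let $q$ be any $(\rho/13)$-Lipschitz function with $q(0)=0$. Let $\sigma$ be the equal mixture of the uniform law on $[-\rho,\rho]$ and the point masses at $\rho$ and $-\rho$. Put $K(\eta,\cdot):=0$ for $\eta\ne-\rho$, and define
$$K\big(-\rho,\ q(x)+\rho x\big):=-6q(x),$$
extended by constants beyond the range of $q(x)+\rho x$. That function has slope at least $12\rho/13$, so $K$ is well defined and $\frac12$-Lipschitz. By (6), $F_0=\alpha$ when $v_0=q(x)$. Hence
$$r_0(c,p)=(c-p)Q(p),\qquad Q(p):=m+x+q(x).$$

Now let $\gamma$ be nondecreasing on $[0,1]$, with $|\gamma(p)-c^\circ-2x|\le2\tau$, and take
$$Q(p):=m\exp\int_{p^\circ}^p\frac{dz}{\gamma(z)-z}.$$
We have $\gamma(p)-p=m+x+O(\tau)$ and $m+x>\frac12$, so $Q'=1+O(\tau)$ almost everywhere. Fix $\tau\le\frac12$ so small that $|Q'-1|\le\rho/13$ for every such $\gamma$. Then $Q$ is realized by a base law, and
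$$\partial_pr_0(c,p)=Q'(p)\big(c-\gamma(p)\big),\qquad \tfrac12\le Q'\le2.\tag{18}$$

*The groups.* Let $\vartheta:=1/(16L^3)$, and let $R$ be a large constant integer. Sort the $N$ days by margin, and cut them greedily into consecutive blocks. Each block is the longest run for which its share of the $N$ days, times the range of its margins, is at most $\vartheta\Gamma$.

Let $\mu_n$ be the share of block $n$, let $c^n$ be its least margin, and put $\iota_n:=c^{n+1}-c^n$. For every block but the last, maximality gives $(\mu_n+1/N)\iota_n>\vartheta\Gamma$, and so
$$\mu_n\iota_n>\vartheta\Gamma/2.\tag{19}$$
If such a block has $\mu_n<T^{-0.3}$, then $\mu_n\le2T^{-0.6}\iota_n/(\vartheta\Gamma)$. Since $\sum_n\iota_n\le2\tau$, the blocks with $\mu_n<T^{-0.3}$ have total share $o(1)$. Discard them. Among the rest, keep the residue class of indices modulo $R$ with the most days. These blocks are the groups $\mathcal T_g$.

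Split the window $[p^\circ-\tau/2,\,p^\circ+\tau/2]$ into consecutive intervals $I_n$ of lengths $\tau\mu_n$, one for each original block. Let $Z_g$ be the middle third of $I_g$. The $Z_g$ are disjoint, have length at least $\tau T^{-0.3}/3$, and satisfy $|\mathcal T_g|/|Z_g|=3N/\tau$. This proves (i).

Define $\gamma$ as follows.

- On a retained interval $I_g$, let $\gamma:=c^g$.
- Between consecutive retained intervals $I_g$ and $I_{g'}$, let $\gamma$ be the midpoint of $c^{g'}$ and the largest margin in group $g$.
- In the window, let $\gamma:=c^\circ-\tau$ before the first retained interval and $\gamma:=c^\circ+\tau$ after the last.
- Outside the window, let $\gamma(p):=c^\circ+2x$.

This function is nondecreasing and within $2\tau$ of $c^\circ+2x$, so it determines a base law.

*Proof of (ii).* With $x_g:=z_g-p^\circ$, we have $X_{v^g}(\eta)=q(x_g)-\eta x_g$, and $\eta\ge\rho/3$ on the support of $\chi$. The points $z_g$ are at least $\kappa T^{-0.3}$ apart, while $\overline w\le T^{-1/3}$. The ridges therefore have disjoint supports. Each is bounded by $C\epsilon/\underline w=o(1)$.

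*Proof of (iii).* Let $t\in\mathcal T_g$ and $y=r_0(c_t,z_g)$. We have $\gamma\le c_t$ up to the right endpoint of $I_g$, and $\gamma\ge c_t$ beyond it. By (18), $r_0(c_t,\cdot)$ is nondecreasing up to that endpoint and nonincreasing afterward. Its maximum is at most
$$y+2\tau\mu_g(c_t-c^g)\le y+2\vartheta\Gamma.$$
Consequently, for every $p$,
$$F_0(c_t,p,y)\ge\alpha-2L\vartheta\Gamma=\alpha-\frac{\Gamma}{8L^2}.\tag{20}$$

To reach another retained interval from $I_g$, one crosses a gap made of at least $R-1$ intervals $I_n$. With sums taken over these, the gap has length $\tau\sum\mu_n$, and $|\gamma-c_t|\ge\frac12\sum\iota_n$ on it. By (18), the Cauchy–Schwarz inequality and (19), $r_0(c_t,\cdot)$ drops across the gap by at least
$$\frac\tau4\Big(\sum\mu_n\Big)\Big(\sum\iota_n\Big)\ge\frac\tau8(R-1)^2\vartheta\Gamma.$$
On every other retained interval, Assumption 1 therefore gives
$$F_0(c_t,p,y)\ge\alpha+\frac1L\Big(\frac\tau8(R-1)^2-2\Big)\vartheta\Gamma.\tag{21}$$

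Now add the ridges. By (8) and the spacing of the points $z_{g'}$, the ridges with $p\notin I_{g'}$ have total effect at most $C\Gamma(\overline wT^{0.3})^2=o(\Gamma)$. Three cases remain.

1. If $p=z_g$, then $v(c_t,p,y)=v^g$, so $F(c_t,p,y)=\alpha-\Gamma+o(\Gamma)$.
2. If $|p-z_g|\ge\overline w\log T$ and $p$ lies in no other retained interval, the ridge of group $g$ also has effect $o(\Gamma)$. The required bound follows from (20).
3. If $p$ lies in another retained interval, the total effect is at most $C\Gamma$, with $C$ independent of $R$. For large $R$, (21) gives $F(c_t,p,y)\ge\alpha$.

This proves (iii). ∎
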